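\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\cA{{\cal A}} \def\cL{{\cal L}} \def\cO{{\cal O}} \def\cP{{\cal P}}
\def\cR{{\cal R}} \def\cX{{\cal X}} \def\cY{{\cal Y}}
\def\W{{\mathsf W}} \def\E{{\mathbb E}} \def\DD{{\mathbb D}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}
\title{Separation Theorems for Learning From Compressed Finite-Alphabet Outputs With Known Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning agent observes the inputs of an i.i.d.\ training sample and receives a rate-limited description of the outputs from an encoder that cannot see the inputs. We ask whether joint design of the encoder and the learner can beat a separated design, in which a quantize-and-bin code delivers the outputs corrupted by memoryless noise and the agent learns from these noisy data. We assume a finite output alphabet, known input and output marginals, a bounded loss, unrestricted predictors, and shared randomness. Our bounds do not depend on the input space or on the complexity of the model. If the family of distributions is an orbit of a compact group acting on the inputs, separation is minimax optimal up to vanishing terms in the loss, the rate and the relative sample size. The optimal trade-off is then an optimization over one memoryless channel. Any totally bounded family splits into boundedly many classes, on each of which a separated scheme matches a given scheme to a prescribed accuracy. The splitting cannot be avoided: without it the problem contains index coding, and separation can cost an arbitrarily large factor in rate.
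\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a pair of random variables whose joint distribution $P$ is known only to lie in a family $\cP$. A learning agent must construct a predictor of $Y$ from $X$ using $n$ independent training pairs. We consider the situation in which the agent holds the inputs $X^n$, while the outputs $Y^n$ are observed elsewhere and described to it at rate $R$.

This is the Type~II set-up of Raginsky \cite{Rag09}. His earlier work \cite{Rag07} treated compression and learning as separate stages. In \cite{Rag09} he dropped that restriction, proved an achievability bound in terms of an operational distortion-rate function, and left converse theorems open. Two questions thus remain: what is the best trade-off between rate and loss, and does attaining it require joint design?

When $Y$ takes finitely many values, a fixed Glivenko--Cantelli class can be learned at rate zero by sending the first $\sqrt n$ outputs. The constraint affects the limiting loss when the complexity of the problem grows with $n$, as it does when the number of parameters is comparable to the sample size. We therefore seek results that hold \emph{uniformly over learning problems}. We assume that the output alphabet is finite, both marginals are known, the loss is bounded, any predictor may be returned, and the terminals share randomness.

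Call a scheme \emph{separated} if its code simulates a memoryless test channel $Y\to U$ and its learner uses only $(X^n,U^n)$. Our results are as follows.
\begin{itemize}
\item Suppose that $\cP$ is \emph{homogeneous}, meaning that its members are related by a compact group of transformations of the input. Then separated schemes are asymptotically minimax optimal. The least rate needed for a given loss is the least value of $n^{-1}I(U^n;Y^n|X^n)$ over the test channels under which that loss can be attained, up to vanishing slack in loss, rate and relative sample size (Theorem~\ref{thm:hom}).
\item For any totally bounded $\cP$ and any scheme, $\cP$ splits into $K$ classes, on each of which a separated scheme does as well, to within $\epsilon$, at \emph{every} distribution. The number $K$ depends only on $\epsilon$ and the output marginal (Theorem~\ref{thm:gen}).
\item One cannot take $K=1$. For finite unions of homogeneous families, finding the optimal rate includes the general index coding problem (Theorem~\ref{thm:index}).
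\end{itemize}
Thus joint design can help, but a bounded number of bits of advice about $P$ removes its advantage.

Quantization and binning go back to Wyner and Ziv \cite{WZ76}, and were brought to statistical inference by Shimokawa, Han and Amari \cite{SHA94}. The classical converses in \cite{WZ76,AC86} use the independence of the pairs $(X_i,Y_i)$. Here the pairs are coupled through an unknown distribution whose entropy may be of order $n$ or more. Work on multiterminal estimation \cite{HA98,HLPS19} concerns parameters of fixed dimension. Kipnis and Reeves \cite{KR21} allow high dimension, and show that a particular code, the random spherical one, acts like memoryless Gaussian noise. Our main step goes in the other direction: it starts from an \emph{arbitrary} code and produces a memoryless channel that replaces it.

The proof draws on adaptive interpolation \cite{BM19}, on the decoupling of posteriors by a few extra observations \cite{Mon08}, and on the Hamilton--Jacobi approach to inference. The closest work in method is that of Dominguez and Mourrat \cite{DM24,DM24b} on sparse block models, where a lack of convexity is the main obstacle. The new element here is a comparison argument that uses only the degradation order on channels. It shows that the law of the Bayes prediction is conserved along the interpolation, and it needs no formula for the mutual information of the model.

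\section{Preliminaries and problem formulation}

Fix a finite set $\cY$ and a distribution $p$ on it, with $p_*=\min_y p(y)>0$ and entropy $H_p$. Logarithms are natural. Let $(\cX,\mu)$ be a standard Borel probability space, and let $\cP$ be a family of distributions on $\cX\times\cY$ with marginals $\mu$ and $p$. Neither terminal can then learn anything by itself. Priors on $\cP$ are always such that $P(y|x)$ is jointly measurable in $(P,x)$.

Let $\cA$ be a finite set of actions, of any size, and let $\ell:\cA\times\cY\to[0,1]$ be a loss function. A \emph{predictor} is any measurable $f:\cX\to\cA$.

An \emph{$(n,R)$ scheme} consists of a random seed $\xi$ independent of the data, an encoder $J=e_n(Y^n,\xi)$ with at most $e^{nR}$ values, and a learner that maps $(J,X^n,\xi)$ to a predictor $\hat f_n$. The learner may also use private randomness. The \emph{risk} of the scheme is
$$
b(P)=\E_P\,\ell(\hat f_n(X),Y),
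$$
where $(X,Y)\sim P$ is a fresh pair. The excess loss of \cite{Rag09} is $b(P)$ minus a benchmark depending only on $P$, so a pointwise comparison of risks is also a comparison of excess losses.

A scheme is \emph{separated}, with test channel $w$ from $Y$ to $U$, if its learner works in two stages:
\begin{itemize}
\item \emph{decoding} --- compute $\hat U^n$ from $(J,X^n,\xi)$;
\item \emph{learning} --- compute $\hat f_n$ from $(X^n,\hat U^n)$ and private randomness.
\end{itemize}
It is \emph{$\epsilon$-accurate at $P$} if $(X^n,Y^n,\hat U^n)$ is within $\epsilon$, in total variation, of $n$ independent copies of $(X,Y,U)\sim P\times w$.

We call $\cP$ \emph{homogeneous} if it is the orbit of one distribution under a compact metrizable group that acts measurably on $\cX$ and preserves $\mu$. Haar measure then induces the \emph{invariant prior} on $\cP$. Examples include:
\begin{itemize}
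\item any fixed classifier, noisy or not, applied to an unknown rotation of a standard Gaussian vector (halfspaces, multi-index models, networks of any width and depth);
\item any fixed Boolean function applied to an unknown permutation of uniform bits;
\item noisy comparisons of random pairs of items that belong to unknown communities of given sizes.
\end{itemize}

\section{Separation theorems}

Throughout, $C$ denotes constants that depend only on $p$. The notation $o(1)$ stands for a quantity bounded by a null sequence that depends only on $p$ and on fixed accuracy parameters. In particular, it is uniform in $\cX$, $\mu$, $\cP$, the prior, the loss and the scheme.

\subsection{Notation and preliminary results}

Let $\Sigma$ be the simplex of distributions on $\cY$. Following Blackwell \cite{Bla53}, we identify a test channel with the law of the posterior of $Y\sim p$ given its output. Test channels then form the weakly compact set $\W$ of probability measures on $\Sigma$ with mean $p$. On input $y$, the channel $w$ outputs $\rho\in\Sigma$ with law $w(d\rho)\rho(y)/p(y)$. The useless channel is $\delta_p$, and we denote the noiseless channel by $\iota$.

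Write $w\preceq w'$ if there is a coupling of $\rho\sim w$ and $\rho'\sim w'$ with $\E[\rho'|\rho]=\rho$. Drawing $\rho$ given $\rho'$ then degrades $w'$ to $w$. Always $\delta_p\preceq w\preceq\iota$. With $\varphi(z)=z\log z$, define the symmetric bilinear form
$$
\ip qr=\iint\varphi\Big(\sum_y\frac{\sigma(y)\rho(y)}{p(y)}\Big)\,q(d\sigma)\,r(d\rho).
$$
For $q,r\in\W$, this is the mutual information between the outputs of $q$ and $r$ when both are fed the same $Y\sim p$. Put $I(w)=\ip w\iota=\int D(\rho\|p)\,w(d\rho)$, which equals $I(U;Y)$, and
$$
\|q-q'\|=\sup_{v\in\W}|\ip{q-q'}v|.
$$

\begin{lemma}\label{lem:ch}
(a) If $q\preceq q'$ and $r\preceq r'$ in $\W$, then
$$
0\le\ip{q'-q}{r'-r}\le I(q')-I(q)=\|q'-q\|.
$$
(b) The distance $\|q-q'\|$ metrizes weak convergence on $\W$.

(c) For each $\eta>0$ there is a finite set $\W_\eta$ of finitely supported channels such that every $w\in\W$ has some $w'\succeq w$ in $\W_\eta$ with $I(w')\le I(w)+\eta$.
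\end{lemma}

\begin{IEEEproof}
(a) Realize the outputs of $q,q',r',r$ as a Markov chain $V-V'-Y-U'-U$. The pairing equals
$$
I(V';U'|V)-I(V';U|V)=I(V';U'|V,U)\ge0.
$$
The remaining claims follow by applying this to the pairs $\delta_p\preceq r$ and $r'\preceq\iota$, since $\ip{\cdot}{\delta_p}=0$.

(b) The pairing is jointly continuous and $\W$ is compact, so it suffices to show that $\|q-q'\|=0$ implies $q=q'$. Fix $u$ with $\sum_yu(y)=0$, and let $z(\sigma)=\sum_y\sigma(y)u(y)/p(y)$. Test $q-q'$ against the channels supported on $\{p+tu,\,p-t'u\}$ for small $t,t'>0$. This shows that $\int\varphi(1+tz)\,d(q-q')$ is linear in small $t>0$. Since
$$
\varphi(1+tz)=tz+\sum_{m\ge2}\frac{(-tz)^m}{m(m-1)},
$$
the moments of $z$ of order at least two agree under $q$ and $q'$. The means agree as well. These functions $z$, plus constants, give all affine functions on $\Sigma$. Hence $q=q'$.

(c) Triangulate $\Sigma$ so finely that $D(\cdot\|p)$ oscillates by at most $\eta/2$ on each cell. Split each $\rho$ among the vertices of its cell, preserving the mean. Round the resulting weights down to multiples of a small fixed number, and split the remainders among the corners of $\Sigma$, again preserving means. The second step costs at most $\eta/2$ if that number is small enough. The corner weights are determined by the other weights and the mean $p$, so only finitely many channels arise.
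\end{IEEEproof}

We will often use two elementary facts about a likelihood ratio $z$, with expectations taken under its numerator:
\begin{equation}
\E\log^-z\le1,\qquad \E(\log z)^2\le C\ \text{ if } z\le1/p_*.
\label{eq:lr}
\end{equation}
The first holds because $\E[1/z]\le1$. The second holds because $z\log^2z$ is bounded on $[0,1/p_*]$.

The next lemma is a standard quantize-and-bin construction.

\begin{lemma}\label{lem:code}
Fix $\epsilon>0$ and a channel $w$ with finite output alphabet. Suppose that a randomized test accepts $(X^n,U^n)$ with probability at most $e^{-\beta}$ under $\mu^n\otimes P_U^n$. For large $n$ there are an encoder using at most $(nI(w)-\beta)^++3\epsilon n$ nats and a decoder with the following property. They are $(\epsilon+o(1))$-accurate at every $P$ for which the test accepts with probability at least $1-\epsilon$ under $(P\times w)^n$.
\end{lemma}

\begin{IEEEproof}
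Let $M_2=\max(1,\lfloor e^{\beta-\epsilon n}\rfloor)$ and $M_1=\lceil e^{n(I(w)+\epsilon)}/M_2\rceil$. Draw codewords $u^n(j,m)$, $j\le M_1$, $m\le M_2$, independently from $P_U^n$, and use the following code:
\begin{itemize}
\item \emph{encoder} --- choose $(j,m)$ with probability proportional to $P^n_{Y|U}(Y^n|u^n(j,m))$, and send $j$;
\item \emph{decoder} --- output the first codeword in bin $j$ that the test accepts together with $X^n$.
\end{itemize}
The soft-covering lemma \cite{Cuf13} states that, when the codebook rate exceeds $I(U;Y)$, passing a uniformly chosen codeword through $P_{Y|U}^n$ gives a law whose expected variational distance from $p^n$ tends to zero. At a cost $o(1)$ independent of $P$, we may therefore assume that $(j,m)$ is uniform and that $Y^n$ is generated in this way. The chosen codeword then has the ideal joint law with $(X^n,Y^n)$, and the other codewords are independent of $X^n$. So the decoder errs with probability at most $\epsilon+(M_2-1)e^{-\beta}\le\epsilon+e^{-\epsilon n}$.
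\end{IEEEproof}

We apply this lemma only to channels from finite lists fixed in advance, so its $o(1)$ term is uniform.

Let $h=cw$, with $w\in\W$ and mass $|h|=c\ge0$. An \emph{$h$-sample} consists of a Poisson$(nc)$ number of independent pairs $(X,U)$ drawn from $P\times w$. Its \emph{null law} is the one under which $X$ and $U$ are independent. We write $I(h)=cI(w)$. The following proposition, proved in Section~\ref{ssec:proof}, is the heart of the paper.

\begin{proposition}\label{prop}
Let $\epsilon>0$ and $n\ge n_0(\epsilon,p)$. For any prior $\pi$ on $\cP$ and any $(n,R)$ scheme with risk $b$, there are a prior $\pi'\le n\pi$ and an $h$ with $1\le|h|\le1+\epsilon$ such that the following hold when $P\sim\pi'$.

(i) The Bayes risk given an $h$-sample is at most $\E_{\pi'}b+\epsilon$.

(ii) Let $\Lambda$ be the likelihood ratio of the $h$-sample against its null law, and let $\psi=n^{-1}\E\log\Lambda$. Then
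$$
I(h)-\psi\le R+\epsilon,\qquad \E|n^{-1}\log\Lambda-\psi|=o(1).
$$
Suppose also that $\cP$ is homogeneous, $\pi$ is invariant, and the conditional risk given $(Y^n,\xi)$ does not depend on $P$. Then one can take $\pi'=\pi$.
\end{proposition}

\subsection{Homogeneous families}

Let $\cP$ be homogeneous, and draw $P$ from the invariant prior. For $w\in\W$, let $\cL_n(w)$ be the Bayes risk given $n$ noisy pairs $(X_i,U_i)$, and let
\begin{align}
\cR_n(w)&=\tfrac1nI(U^n;Y^n|X^n)=I(w)-\tfrac1nI(U^n;X^n)\nonumber\\
&=\frac1n\sum_{m=1}^nI(U_m;Y_m|X^m,U^{m-1}).\label{eq:area}
\end{align}
The $m$th summand equals $I(w)-I(U_m;X^m,U^{m-1})$. It lies in $[0,H_p]$ and is nonincreasing in $m$. For finite-valued $U$ it is the Bayes log-loss for predicting $U_m$, minus $H(U|Y)$. Thus $\cR_n(w)$ is a normalized area under a learning curve. Define
$$
\DD_n(R)=\inf\{\cL_n(w):\ w\in\W,\ \cR_n(w)\le R\}.
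$$
No codes appear in this definition: it involves only ordinary learning with i.i.d.\ output noise. Its operational counterpart is $L_n^*(R)$, the infimum of $\sup_{P\in\cP}b(P)$ over all $(n,R)$ schemes.

\begin{theorem}\label{thm:hom}
For every $\epsilon>0$ there is an $n_0$, depending only on $\epsilon$ and $p$, with the following property. For all $n\ge n_0$, all $R\ge0$, every homogeneous $\cP$ with marginals $\mu$ and $p$, and every $[0,1]$-valued loss,
\begin{align}
L_n^*(R)&\ge\DD_{\lceil(1+\epsilon)n\rceil}(R+\epsilon)-\epsilon,\label{eq:conv}\\
L_n^*(R+\epsilon)&\le\DD_n(R)+\epsilon.\label{eq:ach}
\end{align}
The bound (\ref{eq:ach}) is attained by a separated scheme that is $\epsilon$-accurate at every $P\in\cP$.
\end{theorem}

\begin{IEEEproof}
Take any $(n,R)$ scheme. Let the learner draw a Haar-distributed transformation $T$, apply it to all the inputs, run the original learner, and return $\hat f_n\circ T$. This does not increase the worst-case risk, and it makes the conditional risk given $(Y^n,\xi)$ independent of $P$.

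Apply Proposition~\ref{prop} with accuracy $\epsilon/2$ and $\pi'=\pi$. Put $w=h/|h|$ and $N=\lceil(1+\epsilon)n\rceil$, and let $M$ be the size of the $h$-sample. Since $\Pr(M>N)=o(1)$, part (i) gives $\cL_N(w)\le\sup_Pb(P)+\epsilon$. By (\ref{eq:area}), we have $\E[M\cR_M(w)]=n(I(h)-\psi)$. The properties of the summands in (\ref{eq:area}) and part (ii) give
$$
\cR_N(w)\le\cR_n(w)\le I(h)-\psi+\tfrac{H_p}n\E(n-M)^+\le R+\epsilon.
$$
This proves (\ref{eq:conv}).

For (\ref{eq:ach}), let $\eta=\epsilon/5$. By Lemma~\ref{lem:ch}(c) and data processing, some $w\in\W_\eta$ has $\cL_n(w)\le\DD_n(R)+\eta$ and $\cR_n(w)\le R+\eta$. Let $\Lambda$ be the likelihood ratio of $(X^n,U^n)$ against $\mu^n\otimes P_U^n$. Deleting one pair divides $\Lambda$ by a conditional likelihood ratio bounded by $1/p_*$. The Efron--Stein inequality and (\ref{eq:lr}) therefore give $\E\,{\rm Var}(\log\Lambda|P)\le Cn$.

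By invariance, $\log\Lambda$ has the same law under every $P$, and its mean is $I(U^n;X^n)$. Put $\beta=I(U^n;X^n)-\eta n$. The test $\{\log\Lambda\ge\beta\}$ accepts with probability $1-o(1)$ under every $P$, and with probability at most $e^{-\beta}$ under independence. Lemma~\ref{lem:code} gives a code of rate at most $R+5\eta$. We follow it by the Bayes learner, symmetrized as above. The resulting risk is at most $\DD_n(R)+2\eta+o(1)$ at every $P$.
\end{IEEEproof}

Whenever the noisy learning curves of a model can be computed, they can be inserted into Theorem~\ref{thm:hom}. For example, let $X=(A,B)$ be uniform on $\{1,\ldots,d\}\times\{0,1\}$. Let $Y$ be $\theta_A\oplus B$ seen through a binary symmetric channel, where the table $\theta\in\{0,1\}^d$ is unknown, and suppose that $n/d\to\alpha\in(0,\infty)$. The entries of the table decouple given $A^n$. Hence, uniformly in $w$,
$$
\cR_n(w)\to I(w)-\alpha^{-1}I(U^M;B^M|M),
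$$
and $\cL_n(w)$ tends to the Bayes risk given $(U^M,B^M)$. Here $M$ is Poisson$(\alpha)$, and both limits are evaluated in the model with $d=1$.

\subsection{General families}

Without homogeneity, different parts of $\cP$ may call for different test channels. The next theorem shows that this is the only obstacle to separation. Total boundedness enters only qualitatively: the covering numbers of $\cP$ may be arbitrarily large.

\begin{theorem}\label{thm:gen}
For every $\epsilon>0$ there are an integer $n_0$ and test channels $w_1,\ldots,w_K$, depending only on $\epsilon$ and $p$, with the following property. Let $\cP$ have marginals $\mu$ and $p$ and be totally bounded in total variation. Consider any $[0,1]$-valued loss and any $(n,R)$ scheme with $n\ge n_0$ and risk $b$. Then there are an $N\le(1+\epsilon)n$, a partition $\cP=\cP_1\cup\cdots\cup\cP_K$, and separated $(N,R+\epsilon)$ schemes with test channels $w_1,\ldots,w_K$, such that at every $P\in\cP_j$ the $j$th scheme is $\epsilon$-accurate and has risk at most $b(P)+\epsilon$.
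\end{theorem}

\begin{IEEEproof}
It suffices to take $\epsilon\le1/5$ and prove the claims with $C\epsilon$ in place of $\epsilon$. We may assume that $\cP$ is finite. Indeed, assigning each $P$ to a nearest point of a finite $(\epsilon/n)$-net changes all risks and accuracies by at most $C\epsilon$.

Let $N=\lceil(1+5\epsilon)n\rceil$. For $w\in\W_\epsilon$, let $w^+$ be the channel that reveals $Y$, with a flag, with probability $\epsilon$, and otherwise applies $w$. These are our $K$ channels. Put $\beta_w=n(I(w)-R-3\epsilon)$.

A \emph{procedure} consists of a channel $w\in\W_\epsilon$, a test and a learner. The last two use only the unflagged pairs among $N$ pairs from $P\times w^+$, and the test must accept with probability at most $e^{-\beta_w}$ under independence. The procedure is \emph{good for $P$} if, under $P$, the test accepts with probability at least $1-\epsilon$ and the learner has risk at most $b(P)+2\epsilon$.

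Given a prior $\pi$, take $\pi'$ and $h$ from Proposition~\ref{prop}, and take $w\succeq h/|h|$ from Lemma~\ref{lem:ch}(c). Draw a Poisson$(n|h|)$ number $M$ and degrade the first $M$ unflagged pairs. This produces an $h$-sample unless there are too few such pairs, which has probability $o(1)$. Use the Bayes learner for $\pi'$, and accept if there are enough pairs and $\log\Lambda\ge\beta_w$. By Markov's inequality, this is a procedure.

Since $\psi\ge I(w)-R-2\epsilon$, its test accepts with probability $1-o(1)$ under $\pi'$. Its risk minus $b$ is at least $-1$ and has $\pi'$-mean at most $\epsilon+o(1)$. By Markov's inequality again, it is good on a set of $\pi'$-measure at least $\epsilon/(1+2\epsilon)-o(1)\ge\epsilon/2$. This set has $\pi$-measure at least $\epsilon/(2n)$.

The prior was arbitrary, and $\cP$ has finitely many subsets. By the minimax theorem for finite games, some random procedure is good for each $P$ with probability at least $\epsilon/(2n)$. Assign $P$ to a channel $w$ such that, with probability at least $\epsilon/(2nK)$, the procedure both uses $w$ and is good for $P$.

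For the class of $w$, draw $n^2$ independent procedures conditioned to use $w$. For each $P$ in the class, one of them is good with probability $1-o(1)$. Now use the following scheme:
\begin{itemize}
\item \emph{code} --- apply Lemma~\ref{lem:code} to $w^+$ and the test that accepts when any of the $n^2$ tests does;
\item \emph{learner} --- run the $n^2$ learners, and return the predictor with the least empirical loss on the flagged pairs.
\end{itemize}
The two stages make their draws independently. The code uses at most
$$
(NI(w^+)-\beta_w+2\log n)^++3\epsilon N\le n(R+C\epsilon)
$$
nats. With probability $1-o(1)$ there are at least $\epsilon N/2$ flagged pairs, so by Hoeffding's inequality the selection adds $o(1)$ to the risk. The scheme is therefore $C\epsilon$-accurate and has risk at most $b(P)+C\epsilon$ throughout the class.
\end{IEEEproof}

We now show that the partition is needed. An instance of \emph{index coding} \cite{BBJK11} has $k$ independent uniform $n$-bit messages and a set of receivers $(j,S)$ with $j\notin S$. Such a receiver knows the messages in $S$ and wants message $j$. Let $R_{\rm IC}$ be the infimum of the rates $R$ at which a common broadcast of $nR$ nats satisfies all receivers with vanishing error as $n\to\infty$. No general formula for $R_{\rm IC}$ is known.

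\begin{theorem}\label{thm:index}
For every index coding instance there are a loss and finite families $\cP^{(n)}$ with uniform marginals, each a union of one homogeneous family per receiver, such that the following hold.

(a) The infimum of the rates at which $(n,R)$ schemes attain vanishing excess over the Bayes loss, uniformly on $\cP^{(n)}$, equals $R_{\rm IC}$.

(b) For each $k\ge3$ there is an instance with $R_{\rm IC}\le3\log2$ for which separated schemes need rate at least $\log(2k)$, if they use $n+o(n)$ samples and their inaccuracy and excess loss vanish uniformly on $\cP^{(n)}$.
\end{theorem}

\begin{IEEEproof}
Let $\cY={\mathbb F}_2^k$ with normalized Hamming loss. Let $d=n-2\lceil\sqrt n\rceil$, and let $X=(A,B)$ be uniform on ${\mathbb F}_2^d\times{\mathbb F}_2^k$. For a receiver $(j,S)$ and $\theta\in{\mathbb F}_2^d$, set
$$
Y(S)=B(S),\qquad Y(j)=B(j)+\theta\cdot A,
$$
and let the other bits of $Y$ be independent noise. The maps $B(j)\mapsto B(j)+\theta\cdot A$ make the family of each receiver homogeneous.

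(a) Apply an index code to all but $\lceil\sqrt n\rceil$ outputs, and send those uncoded. The learner decodes as each receiver would, solves for $\theta$, and selects among the resulting predictors using the uncoded outputs. The excess loss vanishes.

Conversely, two distinct parities disagree on half the inputs, so vanishing excess loss lets the learner identify $\theta$ with vanishing error. Take $\theta$ uniform. Fano's inequality and data processing give
\begin{align}
d\log2-o(n)&\le I(\theta;J|X^n,\xi)\nonumber\\
&\le I(Y^n(j);J|Y^n(S),\xi).\label{eq:fano}
\end{align}
(In this proof the $o(\cdot)$ terms may depend on the schemes.) Thus $H(Y^n(j)|J,Y^n(S),\xi)=o(n)$ for every receiver. Appending random hashes of length $o(n)$ and fixing the seed yields an index code.

(b) Let $T=\{1,\ldots,k-1\}$. Take the receiver $(k,\varnothing)$ and the receivers $(j,T\setminus\{i,j\})$ for distinct $i,j\in T$. Sending message $k$ and two Reed--Solomon checks of the other messages over ${\mathbb F}_{2^n}$ shows that $R_{\rm IC}\le3\log2$.

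Consider separated schemes as in the statement, with $N=n+o(n)$ samples. Pass to a subsequence along which their test channels converge to some $w$. The argument for (\ref{eq:fano}), with $U^N$ in place of $J$, shows that $H(Y(j)|U,Y(S))=0$ under $w$ for every receiver. Almost every posterior is thus supported on a set in which bit $k$ is constant and the other bits form a code of minimum distance at least three. By the Hamming bound, such a set has at most $2^{k-1}/k$ elements. Hence $I(w)\ge\log(2k)$.

For the receiver $(k,\varnothing)$ with uniform $\theta$, we have $I(X^N;Y^N)=(N-\E\,{\rm rank}\,A^N)\log2=o(n)$. Accuracy of the schemes then gives
$$
NR\ge I(Y^N;\hat U^N|X^N)\ge NI(w)-o(n),
$$
which proves the claim.
\end{IEEEproof}

The mechanism behind (b) is the gap between block index codes and codes built from the one-letter confusion graph, which was identified by Alon et al.\ \cite{AHLSW08}.

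\subsection{Replacing a code by a memoryless channel}
\label{ssec:proof}

We now prove Proposition~\ref{prop}. The idea is to detach the training inputs from the coded outputs gradually. Each detached input is replaced by two things: a noisy observation of its output, which imitates what the input told us, and a fresh noisy training pair, which imitates what the code told us.

\subsubsection{Fixing the message}
Let $b(P,y^n,\xi)$ be the conditional risk given the outputs and the seed. Consider the event that $b(P,Y^n,\xi)\le b(P)+n^{-1/4}$ and that the empirical distribution of $Y^n$ is within $n^{-1/4}$ of $p$ in each coordinate. By the inequalities of Markov and Hoeffding, there is a value of $\xi$ for which this event has $\pi\otimes p^n$-probability at least $n^{-1/4}/3$. Fix that value.

The cells of the encoder with probability less than $n^{-1/4}e^{-nR}/6$ have total probability at most $n^{-1/4}/6$. Hence, in some other cell $E$, the event has conditional probability at least $n^{-1/4}/6$. Let $\nu_0$ be the law of $(P,Y^n)$ conditioned on the event and on $Y^n\in E$.

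Below, $\nu$ denotes $\nu_0$ conditioned on a further event of probability at least $1/\log n$, and $\pi'$ is its first marginal. For large $n$ we have $\nu\le n\,\pi\otimes p^n(\cdot|E)$. Therefore $\pi'\le n\pi$, and
\begin{equation}
I_\nu(P;Y^n)\le\log n,\quad D(\nu\|\pi'\otimes p^n)\le nR+2\log n.
\label{eq:nu}
\end{equation}
Under $\nu$ the message is constant. So the original learner uses only $X^n$, and has average risk at most $\E_{\pi'}b+n^{-1/4}$.

\subsubsection{Hybrid experiments}
Let $\omega=(s,a,h)$, where $s\ge0$, $a$ and $h$ are nonnegative multiples of channels, $s+|a|\le1$, and $|h|\le4$. Draw $(P,Y^n)\sim\nu$. The observation $\cO$ consists of an $h$-sample from $P$ and one item for each site $i\le n$, all conditionally independent. The item at site $i$ is
\begin{itemize}
\item an input $X_i\sim P_{X|Y}(\cdot|Y_i)$, with probability $s$;
\item the output of the channel $a/|a|$ on $Y_i$, with probability $|a|$;
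\item a blank otherwise.
\end{itemize}
Under the null law, all these parts are independent, with the inputs drawn from $\mu$ and the channel outputs from their marginals. The likelihood ratio $\Lambda$ is the $\nu$-average of a product of factors. An input $x$ at site $i$ contributes $P(Y_i|x)/p(Y_i)$. A channel output $\sigma$ at site $i$ contributes $\sigma(Y_i)/p(Y_i)$. A pair $(x,\rho)$ in the $h$-sample contributes $\sum_yP(y|x)\rho(y)/p(y)$. Every factor is at most $1/p_*$. Neither $\Lambda$ nor the posterior, as a function of $\cO$, depends on $\omega$. Define
$$
F(\omega)=n^{-1}\E\log\Lambda\ge0.
$$

Let $\hat q$ be the law, over $X\sim\mu$, of the Bayes prediction $\E[P(\cdot|X)|\cO,X]$ for fixed $\cO$. It is a random element of $\W$. Put $q(\omega)=\E\hat q$. The Bayes risk given $\cO$ is
\begin{equation}
\int\min_{c\in\cA}\sum_y\sigma(y)\ell(c,y)\ q(d\sigma),
\label{eq:bayes}
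\end{equation}
and the integrand is $1$-Lipschitz in $\sigma$ for the $\ell^1$ norm.

Let $\cO_{-i}$ be $\cO$ with site $i$ blanked, and let $\rho_i$ be the posterior of $Y_i$ given $\cO_{-i}$. Let $r^0$ be the average over $i$ of the laws of $\rho_i$. Its mean does not depend on $\omega$ and is within $n^{-1/4}$ of $p$ in each coordinate. So, with $\eta_n=n^{-1/4}/p_*$, there is a fixed $p'\in\Sigma$ such that
$$
r(\omega)=(1-\eta_n)r^0+\eta_n\delta_{p'}\in\W.
$$

We can differentiate $nF=\E_{\rm null}\varphi(\Lambda)$ by inserting one observation, since the null law is multilinear in the site laws and Poisson in $h$. An insertion multiplies $\Lambda$ by a conditional density $z$ of null mean one, and so contributes the null mean of $\varphi(z)$. Along any path with bounded speed in total variation, this gives
\begin{equation}
\dot F=\dot s\,\partial_sF+\ip{\dot a}r+\ip q{\dot h}+o(1).
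\label{eq:der}
\end{equation}
The error comes only from replacing $r^0$ by $r$, and is absent when $\dot a=0$. With $(X',Y')$ a fresh pair from $P$,
\begin{align}
\partial_sF&=\frac1n\sum_i\E\int\varphi(z_i(x))\,\mu(dx),\label{eq:ds}\\
z_i(x)&=\sum_y\frac{\Pr(Y_i=y,Y'=y\,|\,\cO_{-i},X'=x)}{p(y)}.\nonumber
\end{align}
In particular, $0\le\partial_sF\le\log(1/p_*)$.

Write $h\le h'$ if $h'$ is obtained from $h$ by adding multiples of channels and by replacing summands $cw$ with $cw'$, where $w\preceq w'$. An $h$-sample can then be produced from an $h'$-sample. Since posteriors are martingales, both $q$ and $r$ increase in the order $\preceq$ when $h$ increases.

\subsubsection{Concentration}
We now choose the event that defines $\nu$.

\begin{lemma}\label{lem:conc}
One can choose $\nu$ so that $\E|n^{-1}\log\Lambda-F(\omega)|=o(1)$ uniformly in $\omega$. Under the additional hypotheses of Proposition~\ref{prop}, this choice has $\pi'=\pi$.
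\end{lemma}

\begin{IEEEproof}
First work under $\nu_0$, with likelihood ratio $\Lambda_0$. Put $m_\omega=\E[n^{-1}\log\Lambda_0|P,Y^n]$. Conditionally on $(P,Y^n)$, apply the Efron--Stein inequality to the sites and the Poincar\'e inequality to the Poisson sample. The latter bounds a variance by the expected squared effect of adding one point, integrated against the intensity \cite[Ch.~18]{LP17}. After averaging over $(P,Y^n)$, each term is the second moment of the logarithm of a conditional likelihood ratio bounded by $1/p_*$. By (\ref{eq:lr}),
$$
\E(n^{-1}\log\Lambda_0-m_\omega)^2\le C/n.
$$
Moreover, $m_\omega\le C$ and $\E m_\omega^-\le1/n$.

Let $\Omega_k$ be the finite set of parameters for which $s,|a|,|h|$ are multiples of $1/k$ and both channels lie in $\W_{1/k}$. Partition the pairs $(P,y^n)$ according to the values $\lfloor km_\omega^+\rfloor$, $\omega\in\Omega_k$. Let $k=k(n,p)\to\infty$ so slowly that there are at most $\log n$ parts. Define $\nu$ by conditioning on the most probable part.

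For each $\omega\in\Omega_k$, the variable $n^{-1}\log\Lambda_0$ is within $1/k+Cn^{-1/2}\log n$ of a constant in $L^1$ under $\nu$. Also $\Lambda\le\Lambda_0\log n$ and $\E_\nu[\Lambda_0/\Lambda]\le1$, so $\E_\nu|\log(\Lambda/\Lambda_0)|\le1+\log\log n$. This proves the claim on $\Omega_k$.

Next, suppose that the experiment $\omega'$ is obtained from $\omega$ by discarding and degrading observations. Then $\E[\Lambda'/\Lambda]\le1$, and hence
$$
\E|\log\Lambda-\log\Lambda'|\le n(F(\omega)-F(\omega'))+2.
$$
Any $\omega$ is linked to $\Omega_k$ by two such comparisons: round $s,|a|,|h|$ down, and then upgrade both channels using Lemma~\ref{lem:ch}(c). By (\ref{eq:der}) and Lemma~\ref{lem:ch}(a), each step changes $F$ by at most $C/k+o(1)$. The claim follows for all $\omega$.

Under the additional hypotheses, $\nu_0$ is a product measure with first factor $\pi$. By invariance, $m_\omega$ does not depend on $P$. The conditioning then involves only $Y^n$, so $\pi'=\pi$.
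\end{IEEEproof}

\subsubsection{The value of an attached input}
From now on $\nu$ is as in Lemma~\ref{lem:conc}.

\begin{lemma}\label{lem:pde}
Uniformly in $(s,a,h)$ with $|h|\le2$,
$$
\int_0^1\big|\partial_sF-\ip qr\big|(s,a,h+u\iota)\,du=o(1).
$$
\end{lemma}

\begin{IEEEproof}
If one experiment refines another, then $I(q')-I(q)$ is the mean divergence between their Bayes predictions. Pinsker's inequality and uniform continuity of $\varphi$ give
\begin{equation}
\E\|\hat q'-\hat q\|\le\zeta\big(I(q')-I(q)\big),
\label{eq:mod}
\end{equation}
where $\zeta$ is concave and increasing, depends only on $p$, and tends to zero at zero. We establish three approximations.

First, $\hat q$ is close to $q$. The function $\chi(u)=I(q(s,a,h+u\iota))$ is nondecreasing, with values in $[0,H_p]$. Fix $u$, $v\in\W$ and $\delta\in(0,1)$. Add pairs from $P\times v$ at rate $n$ during a time interval $[0,\delta]$. At an arrival at time $t$, the jump of $\log\Lambda$ has conditional mean $\ip{\hat q_{t-}}v$ and second moment at most $C$. Therefore
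$$
\E\Big|\frac{\log\Lambda_\delta-\log\Lambda}{n\delta}-\frac1\delta\int_0^\delta\ip{\hat q_t}v\,dt\Big|\le\frac C{\sqrt{n\delta}}.
$$
By Lemma~\ref{lem:conc}, the first term inside is within $o(1)/\delta$ of a constant in $L^1$. Since $tv\le\delta\iota$, (\ref{eq:mod}) yields
$$
\E|\ip{\hat q-q}v|\le2\zeta(\chi(u+\delta)-\chi(u))+o(1)/\delta.
$$
The integral of the right side over $u$ is at most $2\zeta(\delta H_p)+o(1)/\delta$. Let $\delta\to0$ slowly. The supremum defining $\|\cdot\|$ is uniformly approximated by maxima over finite sets of channels $v$, so $\int_0^1\E\|\hat q-q\|\,du=o(1)$.

Second, blanking one site hardly changes $\hat q$. Use the subscript $-i$ for quantities computed from $\cO_{-i}$. We have $0\le F-F_{-i}\le C/n$, and the derivative of this difference in $u$ is $I(q)-I(q_{-i})\ge0$. By (\ref{eq:mod}), $\int_0^1\E\|\hat q-\hat q_{-i}\|\,du\le\zeta(C/n)$.

Third, $Y_i$ and $Y'$ decouple. The derivative of $H(Y_i|\cO_{-i})$ in $u$ is $-nI(Y_i;X',Y'|\cO_{-i})$. Therefore
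$$
\int_0^1I(Y_i;Y'|\cO_{-i},X')\,du\le n^{-1}\log|\cY|.
$$

By Pinsker's inequality, we may now replace the joint probability in (\ref{eq:ds}) by the product of its marginals. The first marginal is $\rho_i$, because $X'\sim\mu$ is independent of $(Y_i,\cO_{-i})$. The $i$th term of (\ref{eq:ds}) becomes $\E\ip{\hat q_{-i}}{\delta_{\rho_i}}$. The first two approximations and Lemma~\ref{lem:ch}(b) let us replace $\hat q_{-i}$ by $q$. Averaging over $i$ gives $\ip q{r^0}=\ip qr+o(1)$. Each replacement costs $o(1)$ in $L^1(du)$.
\end{IEEEproof}

Equation (\ref{eq:der}) and Lemma~\ref{lem:pde} form an approximate Hamilton--Jacobi equation. For a smooth solution, the gradient $(r,q)$ would be constant along characteristics. We have no smoothness uniform in $n$, since learning curves can jump. The next step obtains the conservation of $q$ from Lemma~\ref{lem:ch}(a) instead.

\subsubsection{The law of the prediction is conserved}
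Fix $\tau\in(0,1/4)$ and put $\lambda=\tau^2$. The function $u\mapsto F(1,0,u\iota)$ is convex, with slope in $[0,H_p]$. Its symmetric second difference with step $\lambda$ therefore has integral at most $\lambda^2H_p$ over $[\tau,2\tau]$. Choose $u_*\in[\tau,2\tau]$ at which this second difference, denoted by $\gamma_0$, satisfies
\begin{equation}
\gamma_0\le\lambda\tau H_p.
\label{eq:g0}
\end{equation}

Put $g_*=u_*\iota$. Define a path for $t\in[0,1]$ by $a_0=h_0=0$ and
\begin{align*}
\dot a_t&=q_t:=q(1-t,a_t,h_t+g_*),\\
\dot h_t&=r_t:=r(1-t,a_t,h_t+g_*).
\end{align*}
For fixed $n$, the law of $\cO$ is Lipschitz in $\omega$ in total variation. The measures $q$ and $r$ are fixed affine images of this law. Picard iteration thus gives a solution, with $a_t,h_t\in t\W$.

For a multiple $g$ of a channel with $|g|\le1$, let $F_t(g)$, $q_t(g)$ and $r_t(g)$ denote the values at $(1-t,a_t,h_t+g)$. The path itself does not depend on $g$. Set
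\begin{align*}
\Gamma_t(g)&=\ip{q_t(g)-q_t}{r_t(g)-r_t},\\
B_t(g)&=F_0(g)-F_t(g)+\int_0^t\ip{q_{t'}}{r_{t'}}\,dt'.
\end{align*}
By (\ref{eq:der}) and bilinearity,
\begin{equation}
\partial_tB_t(g)=\Gamma_t(g)+\big[\partial_sF-\ip{q_t(g)}{r_t(g)}\big]+o(1).
\label{eq:B}
\end{equation}
By Lemma~\ref{lem:ch}(a) and the monotonicity of $q$ and $r$,
\begin{equation}
0\le\Gamma_t(g)\le\Gamma_t(g')\quad\text{if }g_*\le g\le g'\text{ or }g'\le g\le g_*.
\label{eq:mono}
\end{equation}

Fix $v\in\W$, and put $g_\pm=(u_*\pm\lambda)\iota$ and $g_v=g_*+\lambda v/2$. Then $g_-\le g_*\le g_v\le g_+$. We claim that, uniformly in $t$ and $v$,
\begin{equation}
\begin{aligned}
B_t(g_*)&\le B_t(g_v)+o(1)\le B_t(g_+)+o(1),\\
B_t(g_*)&\le B_t(g_-)+o(1).
\end{aligned}
\label{eq:comp}
\end{equation}
To see this, shift the arguments by $u\iota$ in the first line and by $-u\iota$ in the second, and average over $u\in[0,\delta]$. The shifts preserve the hypotheses of (\ref{eq:mono}), and they change $B_t$ by at most $C\delta$. By Lemma~\ref{lem:pde}, the bracket in (\ref{eq:B}) averages to $o(1)/\delta$. Integrating (\ref{eq:B}) in time and letting $\delta\to0$ slowly proves (\ref{eq:comp}).

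Let $\gamma_t=F_t(g_+)+F_t(g_-)-2F_t(g_*)$, which is nonnegative by convexity in the direction $\iota$. The two differences $B_t(g_\pm)-B_t(g_*)$ add up to $\gamma_0-\gamma_t$, and each is at least $-o(1)$. With (\ref{eq:comp}), this gives
\begin{equation}
\gamma_t\le\gamma_0+o(1),\quad|B_t(g_v)-B_t(g_*)|\le\gamma_0+o(1).
\label{eq:flat}
\end{equation}
In words, no jump of the learning curve can form at $g_*$ along the path.

The slope $\chi_t(u)=I(q_t(u\iota))$ is nondecreasing, and
\begin{align*}
\gamma_t&=\int_0^\lambda[\chi_t(u_*+u)-\chi_t(u_*-u)]\,du\\
&\ge\tfrac\lambda2[\chi_t(u_*+\lambda/2)-\chi_t(u_*)].
\end{align*}
Hence, for $g_*\le g\le g_*+\lambda\iota/2$, Lemma~\ref{lem:ch}(a) gives
\begin{equation}
\Gamma_t(g)\le\|q_t(g)-q_t\|\le2\gamma_t/\lambda.
\label{eq:near}
\end{equation}
Integrating (\ref{eq:der}) in the direction $v$, we get
\begin{equation}
\big|F_t(g_v)-F_t(g_*)-\tfrac\lambda2\ip{q_t}v\big|\le\gamma_t.
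\label{eq:lin}
\end{equation}

Now put $h=h_1+g_*$, $\psi=F(0,0,h)$ and $q^\sharp=q(0,0,h)$. These describe a plain $h$-sample under $\pi'$, and $1\le|h|\le1+2\tau$. At $t=1$ the site observations depend only on $Y^n$, and the Poisson sample depends only on $P$. By (\ref{eq:nu}), the mutual information between them is at most $\log n$. Thus, uniformly in $g$,
\begin{equation}
F_1(g)=F(0,a_1,0)+F(0,0,h_1+g)+o(1).
\label{eq:split}
\end{equation}
So $g\mapsto F(0,0,h_1+g)$ has second difference $\gamma_1+o(1)$. Applying the derivation of (\ref{eq:lin}) to this function shows that (\ref{eq:lin}) holds at $t=1$ with $q^\sharp$ in place of $q_1$, up to $o(1)$.

Subtract this from (\ref{eq:lin}) at $t=0$, and use (\ref{eq:flat}). The result is $\frac\lambda2|\ip{q^\sharp-q_0}v|\le3\gamma_0+o(1)$ for every $v$. By (\ref{eq:g0}),
\begin{equation}
\|q^\sharp-q_0\|\le6\tau H_p+o(1).
\label{eq:cons}
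\end{equation}
The experiment at $t=0$ contains $X^n$, so its Bayes risk is at most $\E_{\pi'}b+o(1)$. By Lemma~\ref{lem:ch}(b) and compactness, (\ref{eq:cons}) makes $q^\sharp$ and $q_0$ arbitrarily close in Wasserstein distance when $\tau=\tau(\epsilon,p)$ is small and $n$ is large. In view of (\ref{eq:bayes}), this proves part (i).

\subsubsection{The rate does not increase}
Average (\ref{eq:B}) over small positive shifts of $g_*$ as before. Using (\ref{eq:near}), (\ref{eq:flat}) and (\ref{eq:g0}), we find that $B_1(g_*)\le2\tau H_p+o(1)$. Since $F_0\ge0$, (\ref{eq:split}) gives
\begin{equation}
\int_0^1\ip{q_t}{r_t}\,dt\le F(0,a_1,0)+\psi+2\tau H_p+o(1).
\label{eq:value}
\end{equation}

Let $G(a)$ be the quantity $F(0,a,0)$ computed conditionally on $P$ and then averaged over $P$. Convexity of divergence gives $G(a)\ge F(0,a,0)$, and (\ref{eq:nu}) gives $G(\iota)\le R+o(1)$. Formula (\ref{eq:der}) holds for $G$, with $r$ replaced by the measure $\tilde r$ defined in the same way from the posteriors of $Y_i$ given $(P,\cO_{-i})$.

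Consider the path $a_t+(1-t)\iota$, which runs from $\iota$ to $a_1$. An observer who knows $P$ and sees the sites through this channel can simulate the hybrid experiment at time $t$. It suffices to draw inputs for the sites revealed by the summand $(1-t)\iota$, and to draw a Poisson sample from $P$. Hence $\tilde r_t\succeq r_t$. Since $q_t\preceq\iota$, Lemma~\ref{lem:ch}(a) gives
\begin{align*}
G(\iota)-G(a_1)&=\int_0^1\ip{\iota-q_t}{\tilde r_t}\,dt+o(1)\\
&\ge I(h_1)-\int_0^1\ip{q_t}{r_t}\,dt-o(1).
\end{align*}
Combining this with (\ref{eq:value}) and $I(h)\le I(h_1)+2\tau H_p$, we obtain
$$
I(h)-\psi\le R+4\tau H_p+o(1).
$$
For small $\tau$, this and Lemma~\ref{lem:conc} prove part (ii). The last assertion of Proposition~\ref{prop} is contained in Lemma~\ref{lem:conc}. \hfill$\blacksquare$

\medskip
The loss enters the interpolation only through (\ref{eq:bayes}): what is conserved is the entire law of the Bayes prediction. This law does not determine the best risk within a prescribed class of predictors, so our theorems do not cover learners confined to such a class, as those of \cite{Rag09} are. Finiteness of $\cY$ and knowledge of the marginals were used to bound the effect of a single observation and to make $\W$ compact. We leave the removal of these restrictions, and useful estimates of $n_0$ and $K$, as open problems.

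\end{document}
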